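# A Shifted Primal-Dual Penalty-Barrier Method Can Require a Tower-of-Exponentials Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shifted primal-dual penalty-barrier method of Gill, Kungurtsev and Robinson has no fraction-to-the-boundary rule. Each multiplier is kept away from zero by a logarithm whose weight is proportional to an earlier value of the same multiplier. This paper determines what that can cost in exact real arithmetic.

For every choice of the control parameters and every large $K$, there is a linear program with one variable and $K+3$ constraints for which the number of iterations needed to reach accuracy $2^{-O(K)}$ exceeds a tower of $K$ twos. The nonzero data have magnitudes $2^{\pm O(K)}$, but are specified to very high precision. A tower of height $\log_2(1/\epsilon)-O(1)$ also occurs for a nonconvex function of one variable subject to one bound, with smoothness constants independent of the tolerance $\epsilon$.

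Conversely, suppose that $\Lambda$ bounds $1/\epsilon$, the dimensions, the scale of the data and parameters, and the conditioning of the Hessian modification. With equal initial multiplier vectors and a specified slack adjustment, a tower of height $O(\log\Lambda)$ suffices to find an approximate KKT point or an approximate infeasible stationary point. Under the same assumptions, a fraction-to-the-boundary rule makes the bound elementary, and a floor applied only at parameter updates makes it polynomial in $\Lambda$.

**Key words.** nonlinear optimization, shifted barrier methods, primal-dual methods, fraction-to-the-boundary rule, worst-case complexity.

**AMS subject classifications.** 65K05, 90C05, 90C30, 90C51, 90C60

## 1. Introduction

This paper concerns the number of iterations taken by a shifted primal-dual method on problems of the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{NIP}$$

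where $f$ and the $m$ components of $c$ have continuous second derivatives. In the modified and Lagrangian barrier methods of Polyak [11] and Conn, Gould and Toint [4], the constraints are shifted and their logarithms are weighted by multiplier estimates. Forsgren and Gill [5] introduced a merit function that also places a logarithmic barrier on the dual variables. Gill, Kungurtsev and Robinson [6] combine the two ideas. Their line search accepts any step that preserves positivity and gives sufficient decrease. By contrast, codes such as IPOPT (Wächter and Biegler [13]) limit the fraction of the distance to the boundary that one step may cover.

The analysis in [6] is asymptotic, and shows that such a limit is not needed for convergence. The question considered here is what its omission costs. The difficulty is that a multiplier helps to determine the weight of its own barrier. A logarithm of weight $a$ permits its argument to fall to about $\exp(-1/a)$. If that value becomes the next weight, the exponentials are composed.

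The closest earlier work is that of Hinder and Ye [10]. They observe that a level set of a barrier function with parameter $\mu$ contains slacks of order $\exp(-1/\mu)$, and deduce an exponential lower bound for gradient descent with a fixed step. They also show that adaptive steps give polynomial bounds. Hamad and Hinder [9] obtain a polynomial bound for a line-search barrier method on convex problems. In both papers the barrier weights are prescribed.

Lower bounds exponential in the dimension are known for path-following methods (Allamigeon et al. [1]). The jamming of line-search interior methods at a bound is studied by Wächter and Biegler [12] and Benson, Shanno and Vanderbei [2]. I know of no earlier iteration bound for the method of [6], and of no non-elementary lower bound for a convergent interior method. The variant of Gill and Zhang [7], which also shifts the dual variables, is not considered here.

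### 1.1. Contributions and organization of the paper

All results assume exact real arithmetic, and the lower bounds hold for every fixed choice of the control parameters.

(i) With one variable, one bound and exact second derivatives, the iteration count can be a tower of height $\log_2(1/\epsilon)-O(1)$. The objective depends on $\epsilon$, but its smoothness constants and the starting point do not.

(ii) A tower of height $K$ occurs for a nondegenerate linear program with one variable and $K+3$ constraints, from a strictly feasible primal-dual starting point. The magnitudes of the data are $2^{\pm O(K)}$. Their bit length is not controlled.

(iii) For the version of the method stated in Section 2, and problems of size $\Lambda$ in the sense of Assumption 2.1, a tower of height $O(\log\Lambda)$ suffices. The order of this height is optimal.

(iv) In the same setting, a fraction-to-the-boundary rule reduces the bound to $\exp(\Lambda^{O(m\log 2m)})$. A floor on the multipliers and shifted slacks, applied only at parameter updates, gives $\Lambda^{O(1)}$ without any such rule.

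Section 2 states the method. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 gives conclusions and open questions.

### 1.2. Notation and terminology

The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and $e$ is the vector of ones. The product $u\cdot v$ and the operations $\min$ and $\max$ act componentwise. Unmarked norms are two-norms. Component $i$ of $w$ at iteration $k$ is written $w_{i,k}$. The tower function is defined by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(K+1)=2^{\operatorname{tow}(K)}$. A bound is *elementary* if it is dominated by a fixed number of iterated exponentials. The symbol $C$ denotes a constant whose value may change between occurrences.

## 2. The Shifted Primal-Dual Penalty-Barrier Method

### 2.1. The algorithm

Let $v=(x,s,y,w)$ consist of the variables, the slacks, and the multipliers for $c(x)-s=0$ and $s\ge0$. Given estimates $y^E$ and $w^E>0$ and positive parameters $\mu^P$ and $\mu^B$, define

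$$t=s+\mu^Be,\qquad a=\mu^Bw^E,\qquad r=c-s+\mu^P(y-y^E).$$

For $t>0$ and $w>0$, the merit function of [6] is

$$M(v)=f-(c-s)^Ty^E+\frac{\|c-s\|^2+\|r\|^2}{2\mu^P}+w^Tt-\sum_{i=1}^m a_i\ln(t_i^2w_i).$$

Let $\widehat H$ be the Hessian of the Lagrangian, modified if necessary. The search direction solves

$$\begin{aligned}
\widehat H\Delta x-J^T\Delta y&=J^Ty-g, &\qquad \Delta y-\Delta w&=w-y,\\
J\Delta x-\Delta s+\mu^P\Delta y&=-r, & w\cdot\Delta s+t\cdot\Delta w&=a-t\cdot w.
\end{aligned}\tag{2.1}$$

These equations are equivalent to $H^M\Delta v=-\nabla M$ (see [6, (5.1), (5.10)]), where $H^M$ is the symmetric matrix of the quadratic form

$$\begin{aligned}
\Delta v^TH^M\Delta v={}&\Delta x^T\widehat H\Delta x+\frac{\|J\Delta x-\Delta s\|^2}{\mu^P}+\sum_i\frac{w_i}{t_i}\Delta s_i^2\\
&+\frac{\|J\Delta x-\Delta s+\mu^P\Delta y\|^2}{\mu^P}+\sum_i\frac{(w_i\Delta s_i+t_i\Delta w_i)^2}{t_iw_i}.
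\end{aligned}\tag{2.2}$$

The value of this form at the search direction is denoted by $\lambda^2=-\nabla M^T\Delta v$. Its last two terms are then $\|r\|^2/\mu^P$ and $\sum_i(a_i-t_iw_i)^2/(t_iw_i)$.

As in [6, Section 5.2], it is assumed that $y_0=w_0$, that $y^E_0=w^E_0$, and that both estimates have the same safeguard $w_{\max}$. Then $y=w$ and $y^E=w^E$ throughout. Define $\pi=w^E-(c-s)/\mu^P$, $\pi^W_i=a_i/t_i$ and $D_B=\operatorname{diag}(t_i/w_i)$. The gradient of $M$ has the blocks

$$\nabla_xM=g-J^T(2\pi-w),\quad \nabla_sM=2(\pi-\pi^W),\quad \nabla_yM=\mu^P(w-\pi),\quad \nabla_wM=D_B(w-\pi^W).$$

The test for an approximate stationary point of $M$ is

$$\|\nabla_xM\|_\infty\le\tau,\quad \|\nabla_sM\|_\infty\le\tau,\quad \|\nabla_yM\|_\infty\le\tau\mu^P,\quad \|\nabla_wM\|_\infty\le\tau\|D_B\|_\infty. \tag{2.3}$$

Optimality for (NIP) is measured by $\chi=\|c-s\|+\|g-J^Tw\|+\chi_{\rm comp}$, where

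$$\chi_{\rm comp}=\|\min(q_1,q_2)\|,\qquad q_1=\max(|\min(s,0)|,\,|s\cdot w|),\qquad q_2=\max(\mu^Be,\ t\cdot w).$$

**Algorithm PDB** ([6, Algorithm 2]). Given $\eta,\gamma\in(0,1)$ and a starting point with $s_0>0$ and $w_0>0$, repeat the following steps.

1. Solve (2.1). Find the first $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that $t+\alpha\Delta s>0$, $w+\alpha\Delta w>0$ and $M(v+\alpha\Delta v)\le M(v)-\eta\alpha\lambda^2$. Set $v\leftarrow v+\alpha\Delta v$.
2. Reset the slacks: $s\leftarrow\max(s,\ c(x)-\mu^Pw^E)$.
3. If $\chi\le\chi^{\max}$ (an *O-iteration*), set $w^E\leftarrow w$ and halve $\chi^{\max}$.
4. Otherwise, if (2.3) holds (an *M-iteration*), do the following.
   - Set $w^E\leftarrow\min(w,w_{\max}e)$.
   - If $\|c-s\|>\tau$, halve $\mu^P$.
   - If $\chi_{\rm comp}>\tau$ or $\min_is_i<-\tau$, halve $\mu^B$ and then set $s\leftarrow\max(s,-\frac12\mu^Be)$.
   - Halve $\tau$.
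5. Otherwise (an *F-iteration*), leave the parameters unchanged.

Algorithm 2 of [6] does not prescribe how $s$ is adjusted when $\mu^B$ is halved. The choice in Step 4 matters only for the upper bounds, because no M-iteration occurs in the examples of Section 3. Step 2 replaces $\pi$ by $\max(\pi,0)$, and the formula for $\nabla_sM$ shows that it cannot increase $M$.

### 2.2. Termination and problem size

**Definition 2.1.** Let $0<\epsilon<1$. The iterate obtained in Step 2 is *$\epsilon$-stationary* if either $\chi\le\epsilon$, or

$$\|c-s\|>\tfrac12\epsilon\quad\text{and}\quad\max\big(\|J^T(c-s)\|,\ \|\min(s,s-c)\|\big)\le\epsilon\|c-s\|. \tag{2.4}$$

Condition (2.4) is an approximate form of the definition of an infeasible stationary point in [6]. The following assumption collects the quantities on which an iteration bound may depend.

**Assumption 2.1.** There is a number $\Lambda\ge2$ such that the following hold during the iterations being counted.

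(a) The numbers $m$, $n$, $1/\epsilon$ and $\|s_0\|$ are at most $\Lambda$. The numbers $\mu_0^P$, $\mu_0^B$, $\tau_0$, $\chi_0^{\max}$, $w_{\max}$, $\gamma$, $\eta$, $1-\eta$ and the components of $w_0$ and $w_0^E$ lie in $[1/\Lambda,\Lambda]$.

(b) The functions $f$ and $c_i$ and their first two derivatives have norm at most $\Lambda$ within distance one of the convex hull of the iterates $x_k$.

(c) $\|\widehat H\|\le\Lambda(1+\|y\|)$ and $\widehat H+J^T(\mu^PI+D_B)^{-1}J\succeq\Lambda^{-1}I$.

Part (c) is a quantitative form of the requirement that $H^M$ be positive definite [6, Theorem 5.1].

## 3. Lower Bounds

In this section the control parameters are arbitrary but fixed, and all constants may depend on them. Write $\mu=\mu_0^B$ and $\nu=\mu_0^P$. In both examples $n=1$, the constraints are linear, the last constraint is $c_m(x)=x$, and $w_0^E=w_0$. First, $K$ O-iterations move away from the bound $x\ge0$ while its multiplier collapses. The iterates then return to the shifted bound and stall there.

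### 3.1. Collapse and recovery of a multiplier

For linear constraints, (2.1) states that the Newton point $\hat v=v+\Delta v$ satisfies

$$\widehat H(\hat x-x)=J^T\hat w-g, \tag{3.1a}$$
$$\hat s=c(\hat x)+\nu(\hat w-w^E), \tag{3.1b}$$
$$t\cdot\hat w=\mu w^E-w\cdot(\hat s-s). \tag{3.1c}$$

Eliminating $\hat s$ gives $\hat w_i=\phi_i(\hat x)$, where $\phi_i$ is the affine function

$$\phi_i(\xi)=\frac{\mu w_i^E-w_i\big(c_i(\xi)-s_i-\nu w_i^E\big)}{t_i+\nu w_i}. \tag{3.2}$$

By (3.1b), the value of $\pi$ at $\hat v$ is $\hat w$. A step $\alpha$ followed by the slack reset is therefore

$$x\leftarrow x+\alpha(\hat x-x),\qquad w\leftarrow w+\alpha(\hat w-w),\qquad \pi\leftarrow\max\big(0,\ \pi+\alpha(\hat w-\pi)\big), \tag{3.3}$$

with $s=c(x)+\nu(\pi-w^E)$. In particular, the reset has no effect after an accepted unit step.

Given $x_0\ge1$ and $z_0\ge\max(16,x_0)$, define $z_{k+1}=2^{z_k}$ and $\omega_k=z_k^{-2}$. Set $s_{m,0}=x_0$ and

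$$w_{m,k}=\omega_k,\qquad s_{m,k+1}=(s_{m,k}+\mu)\Big(1-\frac{\omega_{k+1}}{\omega_k}\Big),\qquad x_{k+1}=s_{m,k+1}+\nu(\omega_k-\omega_{k+1}). \tag{3.4}$$

The first result shows that this collapse is almost invisible to the merit function.

**Lemma 3.1.** *If $w_m^E=\omega_k$, the step from $k$ to $k+1$ in (3.4) satisfies component $m$ of (3.1b) and (3.1c). Moreover, each of the following is $O(2^{-k}/z_0)$:*

- *the difference $x_{k+1}-x_k-\mu$;*
- *the contributions of constraint $m$ to $\lambda^2$ and to the change in $M$;*
- *the new values of $w_m$, $s_mw_m$ and $c_m-s_m$.*

**Proof.** The first statement follows by substitution. Next, $z_k\ge2^kz_0$, $\omega_{k+1}\le\omega_k^2$, and $0<s_{m,k}\le x_0+k\mu=O(z_k)$. Hence $\omega_kt_{m,k}=O(1/z_k)$. The residual $|x_k-s_{m,k}|$ is zero for $k=0$ and at most $\nu\omega_{k-1}$ otherwise. These bounds account for every quantity except the term $-a_m\ln w_m$ of $M$. That term increases by

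$$\mu\omega_k\ln(\omega_k/\omega_{k+1})\le\mu z_k^{-2}\ln 4^{z_k}\le 2\mu/z_k. \qquad∎$$

For the second phase, let $K$ be large and define

$$N=\lceil z_{K-3}\rceil\ge\operatorname{tow}(K),\qquad \theta=N^{-N},\qquad \omega=\omega_{K-1}.$$

Then $\omega\le4^{-2^{N-1}}\le\theta^{4N}$. The step lengths will be $\alpha_j=\zeta^{2j+2}$, where $\zeta\ge N^{-1/4}$ is a small integer power of $\gamma$. Note that $\sum_j\alpha_j\le2\zeta^2$, and that $\alpha_j\ge\theta^{2/3}$ for $j\le N$. In terms of the remainder $R(\alpha)=M(v+\alpha\Delta v)-M(v)+\alpha\lambda^2$, the sufficient-decrease condition is $R(\alpha)\le(1-\eta)\alpha\lambda^2$.

**Lemma 3.2.** *Suppose that $w_m^E=\omega_K$, $0\le j<N$, $|x|\le1/\theta$, and $|w_m|,|\pi_m|\le\omega\theta^{-3j}$.*

*(i) If $t_m\ge\theta$ and $|\xi|\le1/\theta$, then $|\phi_m(\xi)|$ and $|\phi_m'|$ are at most $\omega\theta^{-3j-3}\le\theta^N$. The condition on $t_m$ may be dropped if $t_m$ is replaced by $\max(t_m,\theta)$ in the denominator of (3.2).*

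*(ii) Suppose also that $|\hat x|\le1/\theta$, $w_m\ge\frac12\omega_K$, $\Delta s_m<0$, $0<\alpha\le\frac12$ and $t_m+\alpha\Delta s_m\ge\theta$. Then $\hat w_m>0$, and constraint $m$ contributes $O(\theta^{N-1})$ to $R(\alpha)$.*

**Proof.** The numerator of (3.2) is at most $3\omega\theta^{-3j-1}$ in modulus, and the denominator is at least $\theta/2$. This gives (i).

For (ii), positivity of $\hat w_m$ follows from (3.1c). By (i), the changes in $c_m-s_m$ and $w_m$ are $O(\theta^N)$, so the quadratic terms of $M$ contribute $O(\theta^{N-1})$. With $u=\alpha\Delta s_m/t_m<0$ and $u'=\alpha\Delta w_m/w_m\ge-\frac12$, the logarithms contribute

$$2a_m\big(u-\ln(1+u)\big)+a_m\big(u'-\ln(1+u')\big)\le2a_m\ln(t_m/\theta)+a_m|u'|.$$

This is $O(\theta^{N-1})$ because $a_m=\mu\omega_K$ and $a_m|u'|\le2\mu|\Delta w_m|$. ∎

One further observation is used in both examples. If $s_m\le-\frac12\mu$, then $\chi\ge\frac12\mu>2^{-K}\chi_0^{\max}$ for large $K$. After $K$ O-iterations, such a point fails the test in Step 3.

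### 3.2. A problem with one bound

The first example is built by Hermite interpolation, in the manner of Cartis, Gould and Toint [3].

**Theorem 3.1.** *There are a starting point and a constant $C$ with the following property. For every sufficiently large $K$ there is a function $f\in C^2(\mathbb R)$ such that $f(x_0)-\inf f$, $\sup|f''|$ and the Lipschitz constant of $f''$ are at most $C$, and Algorithm PDB with $c(x)=x$ and $\widehat H=f''$ finds no $\epsilon$-stationary iterate in $\operatorname{tow}(K)$ iterations for any $\epsilon\le2^{-K}/C$. The matrix $H^M$ is positive definite in each of these iterations.*

**Proof.** Let $\beta=\min(\chi_0^{\max},1/(4\mu))$, $\beta_k=2^{-k}\beta$ and $A=\tau_0+2$. Use (3.4) with $m=1$, $x_0=1$ and a large constant $z_0$. Let $\zeta$ be a small constant power of $\gamma$, and define

$$\xi_j=-\mu-A+A\prod_{i\ge j}(1-\alpha_i)^{-1},\quad\text{so that}\quad\xi_j+\mu=A\alpha_j(1+O(\zeta)).$$

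In particular $-\mu<\xi_j<-\frac34\mu$. Let $w^\circ=\phi_1(\xi_0)$, evaluated at $v_K$ with $w^E=\omega_K$. By (3.2), $\omega_K<w^\circ<2\omega_K$.

Put $f(x)=\frac12(x+\mu+A)^2$ for $x\le0$, and $f(x_0)=f(0)+2$. For $k<K$ prescribe

$$f(x_{k+1})=f(x_k)-2\mu\beta_k,\qquad f'(x_k)=-\beta_k,\qquad f''(x_k)=\frac{\beta_k+\omega_{k+1}}{x_{k+1}-x_k}.$$

At the last node prescribe $f'(x_K)=\beta_K$ and $f''(x_K)=(\beta_K-w^\circ)/(x_K-\xi_0)$. All these second derivatives are positive. Interpolate by quintics between $0,x_0,\dots,x_K$, and continue quadratically beyond $x_K$. The interpolation data are bounded, and the interval lengths lie between positive constants. This gives the stated bounds on $f$.

For $k<K$, Lemma 3.1 and (3.1a) show that $v_{k+1}$ is the Newton point at $v_k$. Up to errors $O(2^{-k}/z_0)$, the change in $M$ is $-2\mu\beta_k$, the value of $\lambda^2$ is $\mu\beta_k$, and the new value of $\chi$ is $\beta_{k+1}$. For large $z_0$, the unit step is accepted and $\frac12\beta_{k+1}<\chi\le\beta_k\le2^{-k}\chi_0^{\max}$. The first $K$ iterations are thus O-iterations.

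At $v_K$ the Newton point has $\hat x=\xi_0$. As $K\to\infty$, $\lambda^2$ tends to zero, while $M$ decreases by at least $1-o(1)$. The unit step is accepted and gives $x=\xi_0$ and $w=\pi=w^\circ$.

It is now shown by induction that, after $j\le N$ further iterations,

$$|x-\xi_j|\le\theta^N,\qquad |w|,|\pi|\le\omega\theta^{-3j},\qquad w\ge\omega_K\prod_{i<j}(1-\alpha_i).$$

Such a point has $s<-\frac12\mu$ and $\nabla_xM=f'(x)-2\pi+w>\tau_0$, so the iteration that produces it is an F-iteration.

Let $j<N$. Equation (3.1a) reads $\hat x=-\mu-A+\phi_1(\hat x)$, and Lemma 3.2(i) gives $|\hat w|\le\omega\theta^{-3j-3}$. Hence $t=A\alpha_j(1+O(\zeta))$ and $\Delta s=-A(1+O(\zeta))$. Every trial step $\alpha\ge\alpha_j/\gamma$ therefore makes $t$ negative.

The step $\alpha_j$ brings $x$ within $\theta^N$ of $\xi_{j+1}$. By Lemma 3.2(ii), it preserves positivity and has $R(\alpha_j)=\frac12\alpha_j^2\Delta x^2+O(\theta^{N-1})$. As $\lambda^2\ge\Delta x^2\ge1$, the step is accepted, and (3.3) completes the induction.

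All these iterates have $\chi>\frac12\beta_K$, and (2.4) cannot hold because $J=1$. ∎

### 3.3. A linear program

In a linear program the objective cannot be used to steer the iterates. This role is taken by inactive constraints whose multipliers decay at different geometric rates. Choose $\bar\rho\in(0,\frac14]$ such that

$$\psi(\rho)=1-\rho+\rho\ln\rho-\eta(1-\rho)^2\ge\tfrac12(1-\eta)\quad\text{for } 0<\rho\le\bar\rho.$$

Let $m=K+3$. The index $l$ always ranges over $1,\dots,m-1$. Define $\rho_l=\frac12\bar\rho(1+l/m)$ and $d_l=\mu/\rho_l-\mu$, and consider the problem

$$\underset{x\in\mathbb R}{\text{minimize}}\ \ \zeta^6x\quad\text{subject to}\quad c_l(x)=d_l+\zeta^4b_lx\ge0,\qquad c_m(x)=x\ge0. \tag{3.5}$$

The vector $b$ will be determined by a fixed-point argument.

The notation $O_K(u)$ indicates a quantity bounded in modulus by $C^Ku$, uniformly in $\zeta$, in the iteration indices, and in the parameters $(b,D)$ introduced below. All statements hold when $\zeta\le C_0^{-K}$ for a suitable constant $C_0$, and $\zeta$ is taken to be the largest power of $\gamma$ with this property.

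Let $V$ be the square matrix with entries $V_{kl}=\rho_l^k$, $0\le k\le K+1$. Row $l$ of $V^{-1}$ contains the coefficients of the polynomial $\prod_{i\ne l}(\rho-\rho_i)/(\rho_l-\rho_i)$. Its one-norm is at most

$$\frac{(4m/\bar\rho)^{m-2}}{(l-1)!\,(m-1-l)!}\le C^K.$$

Setting $\rho=1$ shows that $|[V^{-1}e]_l|\ge1$. Define the compact convex set

$$\Omega=\{(b,D):\ \|Vb-e\|_\infty\le\tfrac12,\ \ \tfrac12\le D\le2\}.$$

On $\Omega$ it holds that $b=O_K(1)$ and $e^Tb\ge\frac12$.

For $(b,D)\in\Omega$, define points $v_0,\dots,v_K$ as follows. Use (3.4) with $x_0=\zeta^{-1}$ and $z_0=\zeta^{-4}$, so that $x_k=\zeta^{-1}+O_K(1)$. Set $w_{l,0}=\zeta^2$ and $s_{l,0}=c_l(x_0)$. Obtain $s_{l,k+1}$ and $w_{l,k+1}$ from (3.1b) and (3.2), with $w^E=w_k$ and $\hat x=x_{k+1}$.

Let $x^\circ=x_K-D\zeta^{-3}$, and let $w_i^\circ=\phi_i(x^\circ)$, evaluated at $v_K$ with $w^E=w_K$. Finally, put

$$G(b,D)=\zeta^{-6}\big(J^Tw_0,\ \dots,\ J^Tw_K,\ J^Tw^\circ\big).$$

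**Lemma 3.3.** *These quantities are continuous on $\Omega$ and satisfy*

$$w_{l,k}=\zeta^2\rho_l^k(1+O_K(\zeta)),\qquad w_l^\circ=\zeta^2\rho_l^{K+1}(1+O_K(\zeta)),\qquad G=Vb+O_K(\zeta).$$

*If $G=e$, then Algorithm PDB with $\widehat H=0$ generates $v_1,\dots,v_K$ from $v_0$ by O-iterations.*

**Proof.** For $|x|\le3\zeta^{-3}$ it holds that $c_l(x)=d_l+O_K(\zeta)$. Suppose that $0<w_{l,k}\le\zeta^2$ and $|s_{l,k}-c_l(x_k)|\le\nu\zeta^2$. By (3.2), the next multiplier is $w_{l,k}(\rho_l+O_K(\zeta))$. Together with (3.1b), this reproduces both inequalities and gives the first two estimates. Constraint $m$ contributes $O(\zeta^2)$ to each component of $G$, which gives the third.

If $G=e$, then (3.1a) holds and $v_{k+1}$ is the Newton point at $v_k$ for $k<K$. Consider the unit step. Constraint $m$ contributes $O(\zeta^4)$ to $\lambda^2$ and to the change in $M$, by Lemma 3.1. The objective and the penalty terms contribute $O_K(\zeta^4)$. For the other constraints, $\Delta s_l=O_K(\zeta)$, and both $\hat w_l/w_l$ and $a_l/(t_lw_l)$ equal $\rho_l+O_K(\zeta)$. It follows that

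$$M(v_{k+1})-M(v_k)+\eta\lambda^2=-\sum_lt_lw_l\,\psi(\rho_l)+O_K(\zeta^3)<0,$$

because $t_lw_l\ge C^{-K}\zeta^2$. The unit step is accepted. The new point has $g-J^Tw=0$, $s>0$, and $\chi=O_K(\zeta^2)\le2^{-K}\chi_0^{\max}$. ∎

The stall is described by an auxiliary sequence $v^{(0)}=v_K,v^{(1)},\dots,v^{(N)}$, defined for every $(b,D)\in\Omega$. Keep $w^E=w_K$ fixed, and replace $t_m$ by $\max(t_m,\theta)$ in the denominator of $\phi_m$. At $v^{(j)}$, find $\hat x$ from

$$\sum_{i=1}^mJ_i\phi_i(\hat x)=J^Tw^\circ. \tag{3.6}$$

Then set $\hat w_i=\phi_i(\hat x)$ and apply (3.3) with $\alpha=\alpha_j$.

**Lemma 3.4.** *The auxiliary sequence is well defined and continuous on $\Omega$. For $0\le j<N$,*

$$\hat x-x^{(j)}=-\zeta^{-3}(D+O_K(\zeta)). \tag{3.7}$$

*There is a pair $(b,D)\in\Omega$ with $G=e$, $x^{(N)}=-\mu$ and $D=1+O_K(\zeta)$.*

**Proof.** It is shown by induction on $j$ that

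$$|\hat x-x_K|\le3\zeta^{-3},\qquad 0<\hat w_l\le\zeta^2,\qquad|\hat w_m|\le\omega\theta^{-3j-3}. \tag{3.8}$$

Initially $\pi=2w_K-w_{K-1}$, which lies between $-w_{K-1}$ and $0$. If (3.8) holds at all earlier indices, then (3.3) and $\sum\alpha_i\le2\zeta^2$ show that $v^{(j)}$ satisfies

$$|x-x_K|\le6\zeta^{-1},\quad|w_l-w_{l,K}|\le2\zeta^4,\quad|\pi_l|\le\zeta^2,\quad|w_m|,|\pi_m|\le\omega\theta^{-3j}. \tag{3.9}$$

Hence $s_l=s_{l,K}+O_K(\zeta^2)$ and $\phi_l(x^\circ)=w_l^\circ+O_K(\zeta^4)$. With Lemma 3.2(i), this shows that the residual of (3.6) at $x^\circ$ is $O_K(\zeta^8)$. The left-hand side of (3.6) has slope $-h$, where

$$h=\sum_l\frac{\zeta^8b_l^2w_l}{t_l+\nu w_l}+O(\theta^N)\ge C^{-K}\zeta^{10}, \tag{3.10}$$

because $e^Tb\ge\frac12$. Thus $\hat x=x^\circ+O_K(\zeta^{-2})$ and $\hat w_l=w_l^\circ+O_K(\zeta^4)$. These estimates and Lemma 3.2(i) give (3.7) and (3.8). The bounds in (3.8) are explicit, so no constant grows with $j$.

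Summing (3.7) with the weights $\alpha_j$ gives $\zeta(x^{(N)}+\mu)=1-D+O_K(\zeta)$. Consider the continuous map

$$(b,D)\mapsto(b',D')=\big(b-V^{-1}(G-e),\ \ D+\zeta(x^{(N)}+\mu)\big).$$

Both $Vb'-e=Vb-G$ and $D'-1$ are $O_K(\zeta)$, so the map takes $\Omega$ into itself. Brouwer's theorem gives a fixed point, which has the required properties. ∎

The main lower bound follows.

**Theorem 3.2.** *There is a constant $C$ such that, for every sufficiently large $K$, there are a linear program with $n=1$ and $m=K+3$, a starting point, and a tolerance $\epsilon\ge C^{-K}$ with the following properties.*

*(i) The solution is unique, and exactly one constraint is active there, with a positive multiplier.*

*(ii) The starting point satisfies $s_0=c(x_0)>0$, $w_0>0$ and $J^Tw_0=g$. Every nonzero number in the problem and the starting point has modulus in $[C^{-K},C^K]$.*

*(iii) Algorithm PDB with the exact Hessian $\widehat H=0$ finds no $\epsilon$-stationary iterate in $\operatorname{tow}(K)$ iterations. Assumption 2.1 holds in these iterations with $\Lambda=C^K$.*

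**Proof.** Take $(b,D)$ from Lemma 3.4 and $\epsilon=\zeta^3$. The linear program is (3.5) expressed in the variable $x'=\zeta^6x/\tau_0$. This change of variable does not affect Steps 1 and 2. It multiplies $g-J^Tw$, which is zero at every point considered, and $\nabla_xM$ by $\tau_0\zeta^{-6}$. The calculations may therefore be done in terms of $x$.

Part (i) is immediate. Part (ii) holds because $G=e$ gives $b=V^{-1}e+O_K(\zeta)$, so that $|b_l|\ge\frac12$. By Lemma 3.3, the algorithm reaches $v_K$ with $w^E=w_K$. It is shown next that it then generates $v^{(1)},\dots,v^{(N-1)}$ by F-iterations.

*The direction.* Sum (3.7) backwards from $x^{(N)}=-\mu$, and use $s_m-x=O(\theta^N)$. For $j<N$ this gives

$$t_m^{(j)}=\zeta^{2j-1}(1+O_K(\zeta))>\theta. \tag{3.11}$$

The modification of $\phi_m$ is therefore inactive. As $J^Tw^\circ=\zeta^6$, equation (3.6) defines the true Newton point, and $\Delta s_m=-\zeta^{-3}(1+O_K(\zeta))$.

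*The step length.* Let $j\le N-2$. Any trial step $\alpha\ge\alpha_j/\gamma$ gives

$$t_m+\alpha\Delta s_m\le\zeta^{2j-1}\big(1-1/\gamma+O_K(\zeta)\big)<0.$$

The step $\alpha_j$ gives $t_m+\alpha_j\Delta s_m=t_m^{(j+1)}+O(\theta^N)>\theta$. Lemma 3.2(ii) applies inductively, since positivity of the earlier values of $\hat w_m$ implies $w_m\ge\omega_K\prod_{i<j}(1-\alpha_i)\ge\frac12\omega_K$. The other components of $t$ and $w$ stay positive by (3.8) and (3.9).

For those components, $a_l$, $\Delta w_l$ and $J_l\Delta x-\Delta s_l$ are $O(\zeta^2)$, while $\Delta s_l=O_K(\zeta)$ and $\Delta w_l/w_l=O_K(1)$. Hence $R(\alpha_j)=\alpha_j^2\,O_K(\zeta^2)$. On the other hand, $t_1w_1-a_1=d_1w_{1,K}+O_K(\zeta^3)$, so (2.2) gives $\lambda^2\ge C^{-K}\zeta^2$. As $\alpha_j\le\zeta^2$, the step is accepted.

*The iteration type.* For $1\le j<N$, (3.11) gives $s_m<-\frac12\mu$, which excludes an O-iteration. The initial $\pi$ is negative, so (3.3) and (3.8) give $0\le\pi_l\le2\zeta^4$. Using $J^Tw=g=\zeta^6$,

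$$\nabla_xM=2\zeta^6-2J^T\pi=2\zeta^6+O_K(\zeta^8).$$

Thus $\nabla_{x'}M>\tau_0$, which excludes an M-iteration.

*Termination.* Every iterate considered has $\chi\ge s_1w_1\ge C^{-K}\zeta^2>\epsilon$. Also $c_l>0$ and $|c_m-s_m|<\frac14\epsilon$. If $\|c-s\|>\frac12\epsilon$, it follows that $\|\min(s,s-c)\|\ge\frac12\|c-s\|$, so (2.4) fails.

Finally, $J^T(\nu I+D_B)^{-1}J$ is the quantity $h$ of (3.10), and the same lower bound holds at $v_0,\dots,v_K$. This gives Assumption 2.1(c). Parts (a) and (b) follow from (ii) and (3.9). ∎

## 4. Upper Bounds

Two modifications of the algorithm are analyzed along with the original.

- **Algorithm PDB-FTB** replaces the positivity conditions of Step 1 by the fraction-to-the-boundary rule $t+\alpha\Delta s\ge\sigma t$ and $w+\alpha\Delta w\ge\sigma w$, where $1/\Lambda\le\sigma\le1-1/\Lambda$.
- **Algorithm PDB-Floor** keeps the original line search. At the end of each O- or M-iteration, every component of $t$, $y$, $w$, $y^E$ and $w^E$ below $\min(1,\chi)^2$ is raised to that value. Here $\chi$ is the value computed in Step 3, and $t$ is raised by increasing $s$.

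Throughout this section Assumption 2.1 holds, none of the iterates considered is $\epsilon$-stationary, and all constants are absolute. A *stage* is a run of F-iterations together with the O- or M-iteration that ends it. The last stage may be incomplete.

### 4.1. The number of stages

The first result is analogous to the outer-iteration bounds for augmented Lagrangian methods (see, e.g., Grapiglia and Yuan [8]).

**Lemma 4.1.** *For each of the three algorithms, there are $O(\log\Lambda)$ stages. In particular, $1/\mu^P$, $1/\mu^B$ and $1/\tau$ are at most $\Lambda^{O(1)}$.*

**Proof.** An O-iteration has $\epsilon<\chi\le\chi^{\max}$, so there are $O(\log\Lambda)$ of them. Call an M-iteration *regular* if $\|w^E\|_\infty\le\Lambda$ and $\tau\le\Lambda^{-C_1}$, where $C_1$ is chosen below. The first condition can fail only in a stage that follows an O-iteration. Hence all but $O(\log\Lambda)$ M-iterations are regular.

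At a regular M-iteration, (2.3) gives $\|\pi-w\|_\infty\le\tau$ and $\|\pi^W-w\|_\infty\le2\tau$. Recall that $s-c=\mu^P(\pi-w^E)$. If $s_i\ge0$, then $\pi_i^W\le w_i^E\le\Lambda$, which bounds $\pi_i$ and hence $s_i$. Also $t_iw_i\le a_i+2\tau t_i$. Together with the bound on $\nabla_xM$, these facts give a number $Q=\Lambda^{O(1)}\ge1$, independent of $C_1$, such that

$$\|g-J^Tw\|\le Q\tau,\qquad\chi_{\rm comp}\le Q(\mu^B+\tau),\qquad\|J^T(c-s)\|\le Q\mu^P,$$

$$s_i-c_i\ge-Q\mu^P\ \text{ for all } i,\qquad s_i-c_i\le Q\mu^P\ \text{ if } s_i\ge0.$$

Let $\delta=\epsilon^2/(8\Lambda)$, and choose $C_1$ so that $Q\tau\le\frac12\delta$. There are two cases.

**Case 1:** $\chi_{\rm comp}>\delta$ or $\min_is_i<-\delta$. Then $\mu^B\ge\delta/(2Q)$, and $\mu^B$ is halved.

**Case 2:** $\chi_{\rm comp}\le\delta$ and $s\ge-\delta e$. As $\chi>\epsilon$, it holds that $\|c-s\|>\frac12\epsilon>\tau$, and $\mu^P$ is halved. If $Q\mu^P\le\delta$, then $\|J^T(c-s)\|\le\delta$ and $\|\min(s,s-c)\|_\infty\le\delta$, which would give (2.4). Hence $\mu^P>\delta/Q$.

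Each case can occur only $O(\log\Lambda)$ times. ∎

### 4.2. Analysis of one stage

A stage has *size $B$* if $B$ bounds $\Lambda$, $1/\mu^P$, $1/\mu^B$ and $1/\tau$, and if at the start of the stage it also bounds $\|s\|$, $\|w\|$, $\|w^E\|$ and every $1/t_i$, $1/w_i$ and $1/w_i^E$. In the next two proofs, $P$ denotes a quantity of the form $B^{O(1)}$ that may change between occurrences. As in [9, 10], the argument uses the curvature near the current point instead of a Lipschitz constant for the level set.

**Lemma 4.2.** *For each of the three algorithms, a stage of size $B$ has at most $B^C$ iterations. Until the parameters are updated, $\|s\|,\|w\|\le B^C$ and $t_i,w_i\ge\exp(-B^C)$.*

**Proof.** Initially $M\le P$, and $M$ does not increase. The inequalities $w^Tt>0$ and $\ln u\le u$ give

$$M\ge P^{-1}(\|s\|^2+\|w\|^2)-P(1+\|s\|+\|w\|).$$

Hence $\|s\|,\|w\|\le P$ and $M\ge-P$, both before and after each slack reset. Every term of $M$ is then at least $-P$. Consequently $-a_i\ln t_i\le P$ and $-a_i\ln w_i\le P$, which gives the lower bounds on $t_i$ and $w_i$.

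Minimizing the second and third terms of (2.2) over $\Delta s$ gives $\Delta x^TJ^T(\mu^PI+D_B)^{-1}J\Delta x$. By Assumption 2.1(c), the first three terms therefore sum to at least $\|\Delta x\|^2/\Lambda$. As $\|\widehat H\|\le P$, each term of (2.2) is at most $P\lambda^2$ in modulus. Combining this with (2.1) gives

$$\|\Delta v\|\le P\lambda,\qquad \Big(\frac{\Delta s_i}{t_i}\Big)^2+\Big(\frac{\Delta w_i}{w_i}\Big)^2\le\frac{P\lambda^2}{t_iw_i},\qquad\frac{(a_i-t_iw_i)^2}{t_iw_i}\le\lambda^2. \tag{4.1}$$

Consider an iteration other than the first of the stage. It starts where (2.3) fails, so $\lambda>0$. Let $p=\min(1,\min_it_iw_i)$.

For $\alpha\le\sqrt p/(P\lambda)$, the step has norm at most one, and it changes each $t_i$ and $w_i$ by a fraction at most $\min(\frac12,1-\sigma)$. On this interval the second derivative of $M(v+\alpha\Delta v)$ is at most $P\lambda^2/p$. The accepted step therefore satisfies $\alpha\ge P^{-1}\min(p,\sqrt p/\lambda)$, and $M$ decreases by at least

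$$P^{-1}\min\big(p\lambda^2,\ \sqrt{p\lambda^2}\,\big).$$

It remains to show that $p\lambda^2\ge1/P$. Let $a_*=\min(1,\min_ia_i)\ge1/P$. If $p\le\frac12a_*$, the last inequality of (4.1) gives $p\lambda^2\ge\frac14a_*^2$.

Otherwise all $t_i$ and $w_i$ lie in $[1/P,P]$, so that $\|H^M\|\le P$. The failure of (2.3) then gives $\|\nabla M\|\ge1/P$, and $\lambda^2\ge\|\nabla M\|^2/\|H^M\|\ge1/P$.

In either case $M$ decreases by at least $1/P$. As $|M|\le P$, the stage has at most $B^C$ iterations. ∎

A fraction-to-the-boundary rule limits the decrease of a multiplier in one step. Applied over $B^C$ steps, that limit alone would still allow a value $\exp(-B^C)$. The next result shows that the rule and the merit function together give much more.

**Lemma 4.3.** *In a stage of size $B$ of Algorithm PDB-FTB, $t_i,w_i\ge B^{-C(9m)^m}$ for all $i$.*

**Proof.** Number the constraints so that $a_1\ge\dots\ge a_m$. Let $U\in[1,P]$ be an upper bound on all $t_j$ and $w_j$ in the stage. Suppose that $t_j,w_j\ge1/\kappa_i$ throughout the stage for all $j<i$, where $\kappa_i\ge1$. Define

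$$\Phi=\sum_{j\ge i}a_j\big(2\ln(U/t_j)+\ln(U/w_j)\big).$$

Along an accepted step, the gradient of $M-\Phi$ has norm at most $P\kappa_i$. By sufficient decrease and (4.1), the change in $\Phi$ is at most $-\eta\alpha\lambda^2+P\kappa_i\alpha\lambda$. Thus $\Phi$ can increase only if $\lambda\le P\kappa_i$.

In that case the last inequality of (4.1) gives $t_jw_j\ge1/(P\kappa_i^2)$ for every $j$. By the fraction-to-the-boundary rule, the new point has $U/t_j,\ U/w_j\le P_0\kappa_i^2$, where $P_0=B^{O(1)}$ does not depend on $i$. The same bounds hold at the start of the stage, and the slack reset cannot increase $\Phi$. Therefore

$$\Phi\le3ma_i\ln(P_0\kappa_i^2)$$

throughout the stage.

The terms of $\Phi$ are nonnegative, so $t_i,w_i\ge(P_0\kappa_i^2)^{-3m}$. The result follows by induction with $\kappa_1=P_0$ and $\kappa_{i+1}=\kappa_i^{9m}$. ∎

### 4.3. The total number of iterations

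**Theorem 4.1.** *Suppose that Assumption 2.1 holds during the first $T$ iterations, and that none of them gives an $\epsilon$-stationary iterate. There is an absolute constant $C$ such that*

*(i) $T\le\operatorname{tow}(\lceil C\log\Lambda\rceil)$ for Algorithm PDB;*

*(ii) $T\le\exp\big(\Lambda^{Cm\log 2m}\big)$ for Algorithm PDB-FTB;*

*(iii) $T\le\Lambda^C$ for Algorithm PDB-Floor.*

**Proof.** The first stage has size $\Lambda^{O(1)}$, and there are $O(\log\Lambda)$ stages by Lemma 4.1. By Lemma 4.2, it suffices to bound their sizes.

For Algorithm PDB, Lemma 4.2 and Steps 3 and 4 show that a stage of size $B$ is followed by one of size $\exp(B^C)$. This gives (i). For Algorithm PDB-FTB, Lemma 4.3 shows that each stage multiplies $\log B$ by at most $C(9m)^m$. This gives (ii).

For Algorithm PDB-Floor, the inequality $\chi>\epsilon$ implies that every stage starts with $t_i,w_i,w_i^E\ge\Lambda^{-2}$. Only the growth of $s$ and $w$ remains to be controlled. Define

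$$Y=\Lambda^{C_2}+\|w^E\|+\|w\|+\|s\|/\mu^P$$

at the start of a stage, and $Z=\|w\|+\|s\|/\mu^P$ at any iterate of that stage. As $1/\mu^P\le\Lambda^{O(1)}$, a sufficiently large constant $C_2$ ensures that the initial value of $M$ is at most $C\mu^PY^2$.

At any iterate, the two penalty terms sum to at least $\mu^P(Z^2/C-CY^2)$, and $|f|+|(c-s)^Tw^E|\le C\mu^PY(Y+Z)$. Moreover, $t_i,w_i\le\Lambda(Y+Z)$ and $\|a\|_1\le\Lambda^2Y$. For large $C_2$ this gives

$$\sum_ia_i\ln(t_i^2w_i)\le3\Lambda^2Y\big(\ln(\Lambda Y)+Z/Y\big)\le\mu^PY(Y+Z).$$

As $M$ does not increase, $Z^2\le CY(Y+Z)$, and hence $Z\le CY$.

The parameter update and the floor then leave the next value of $Y$ at most $CY$. After $O(\log\Lambda)$ stages, $Y\le\Lambda^{O(1)}$. Every stage therefore has size $\Lambda^{O(1)}$, which gives (iii). ∎

Theorems 3.2 and 4.1(i) combine to give the following result.

**Corollary 4.1.** *For fixed control parameters and $\Lambda\to\infty$, the largest number of iterations that Algorithm PDB can perform under Assumption 2.1 without finding an $\epsilon$-stationary iterate is $\operatorname{tow}(\Theta(\log\Lambda))$.*

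## 5. Conclusions

Under Assumption 2.1 and in exact arithmetic, the worst-case iteration count of Algorithm PDB is a tower of exponentials of logarithmic height. This behavior occurs already for linear programs in one variable. Its cause is the reuse of a multiplier as the weight of its own logarithmic barrier, with no lower safeguard. A fraction-to-the-boundary rule is enough to make the complexity elementary. A floor that changes each component by at most $\chi^2$, on $O(\log\Lambda)$ occasions, makes it polynomial.

The examples are tuned far beyond floating-point precision, and they do not conflict with the good numerical results reported in [6]. They also give no superpolynomial lower bound in the bit length of a rational linear program. It remains open whether such a bound holds, and whether a fraction-to-the-boundary rule alone gives a bound polynomial in $\Lambda$.

## References

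[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[2] H. Y. Benson, D. F. Shanno, and R. J. Vanderbei. Interior-point methods for nonconvex nonlinear programming: jamming and numerical testing. *Math. Program.*, 99:35–48, 2004.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20(6):2833–2852, 2010.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Math. Comput.*, 66(217):261–288, 1997.

[5] A. Forsgren and P. E. Gill. Primal-dual interior methods for nonconvex nonlinear programming. *SIAM J. Optim.*, 8:1132–1152, 1998.

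[6] P. E. Gill, V. Kungurtsev, and D. P. Robinson. A shifted primal-dual penalty-barrier method for nonlinear optimization. ISE Technical Report 19T-024, Lehigh University, 2019.

[7] P. E. Gill and M. Zhang. A projected-search interior method for nonlinear optimization. Preprint, Optimization Online, 2022.

[8] G. N. Grapiglia and Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. arXiv:1906.05622, 2019.

[9] F. Hamad and O. Hinder. An adaptive interior-point method with backtracking line search for convex constrained optimization. arXiv:2607.12318, 2026.

[10] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[11] R. A. Polyak. Modified barrier functions (theory and methods). *Math. Program.*, 54:177–222, 1992.

[12] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88(3), 2000.

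[13] A. Wächter and L. T. Biegler. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math. Program.*, 106(1):25–57, 2006.
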